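# CROSS-VALIDATED CONFIDENCE INTERVALS IN PENALIZED LIKELIHOOD FUNCTIONAL REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper derives the asymptotic distribution of the penalized likelihood estimator of the coefficient function in a generalized functional linear model when the smoothing parameter is chosen from the data. The penalty has order $m$, and the true coefficient function is a fixed Sobolev function outside its null space. The predictor is sub-Gaussian, and its weighted covariance meets a condition of Sacks-Ylvisaker type with index $r\ge1$. The smoothing parameter minimizes, over $[n^{-1},n^{-1/3}]$, either AIC or, if the predictor or the response is Gaussian, generalized approximate cross-validation. This choice is shown to be asymptotically optimal for prediction. It also makes the bias negligible at every interior point where the coefficient function has $2m+r$ derivatives. At such a point the sandwich interval has asymptotically exact coverage without further undersmoothing or bias correction, and the Bayesian interval is too long by the factor $\{(2m+2r)/(2m-1)\}^{1/2}$. The order $2m+r$ cannot be lowered. Where the derivative of that order is Hölder continuous, simultaneous bands on interior intervals are asymptotically exact along a set of sample sizes of density one.

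*Key words and phrases:* Asymptotic normality, confidence bands, equivalent kernel, generalized approximate cross-validation, generalized functional regression, undersmoothing.

## 1. Introduction

Generalized functional linear models relate a scalar response to a curve through a coefficient function $\beta_0$; see Müller and Stadtmüller (2005) and Cardot and Sarda (2005). Their rates of convergence are well understood. For the linear model we refer to Crambes, Kneip, and Sarda (2009), Yuan and Cai (2010), Cai and Yuan (2012) and, for discretely observed curves, Yan and Yao (2026). Du and Wang (2014) obtained the minimax prediction rate for exponential families by penalized likelihood. They selected the smoothing parameter by the generalized approximate cross-validation (GACV) of Xiang and Wahba (1996), and proposed intervals for $\beta_0(t)$ in the manner of Wahba (1983). They left open the asymptotic distribution of the estimator and the question of adaptation.

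Inference on $\beta_0$ has proved harder than estimation. Cardot, Mas, and Sarda (2007) showed that spectral estimators have no nondegenerate limit law in the norm topology. Shang and Cheng (2015) derived a Bahadur representation and limit laws for the penalized likelihood estimator, under conditions on the eigenfunctions. Imaizumi and Kato (2019) built bands that cover $\beta_0$ on most of its domain, and Dette and Tang (2024) obtained simultaneous regions for function-on-function regression. The coverage theory in these papers uses deterministic tuning sequences that are assumed to make the bias negligible. It does not describe an interval computed after cross-validation.

Experience with ordinary smoothing suggests that such an interval should not be exact. For a smooth periodic regression function, a cross-validated spline has bias of the same order as its standard deviation. This is why Nychka (1988) interpreted spline intervals through their coverage averaged over the domain. Modern guarantees for data-tuned credible sets, such as those of Szabó, van der Vaart, and van Zanten (2015) and Sniekers and van der Vaart (2015), inflate the sets by a large constant and impose a condition of self-similarity type.

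We show that functional regression behaves differently. Let the penalty have order $m$, let the covariance eigenvalues decay as $k^{-2r}$, and put $s=m+r$. Under the assumptions of Section 5, the estimator acts locally as a kernel smoother of order $2s$ with some bandwidth $h$, and its variance at a point has order $(nh^{2r+1})^{-1}$. For every Sobolev function $\beta_0$ outside the null space of the penalty, tuning for prediction forces $h=O_p(n^{-1/(4s+1)})$. The standard deviation is then at least of order $h^{2m+r}$. Since $2m+r<2s$, the bias is of smaller order at any interior point where $\beta_0$ has $2m+r$ derivatives, with no extra smoothness needed elsewhere. Ordinary smoothing corresponds to $r=0$, where this gap closes.

We obtain a centered normal limit at such points, the limiting coverage of the interval of Du and Wang, and simultaneous bands along a set of sample sizes of density one. We also show that the order $2m+r$ is sharp. The results hold for GACV when the predictor or the response is Gaussian, and for AIC without this restriction. To our knowledge, these are the first asymptotically exact intervals and bands for the coefficient function under cross-validated tuning.

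Several ingredients have precedents. Rice (1986) and Wahba and Wang (1990) observed, at the level of mean squared error, that the parameter best for prediction in an inverse problem need not be best for estimation. Our optimality theorem extends results of Li (1986) and Crambes, Kneip, and Sarda (2009) to non-quadratic likelihoods. Our equivalent kernel is an analogue of that of Silverman (1984). Two difficulties are particular to the present problem. The covariance operator is not local, so roughness of $\beta_0$ far from $t$ can create bias at $t$. Also, the criterion may have several nearly tied minima, so the selected parameter need not be close to any deterministic sequence. For the second we use a perturbation that is negligible in total variation, a device related to that of Chatterjee (2019).

Section 2 gives the model, Section 3 the estimator, and Section 4 the intervals and bands. Section 5 states the theorems, and Section 6 discusses their limits. Proofs are in the Appendices.

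## 2. The Model

The data $(Y_i,X_i)$, $i=1,\ldots,n$, are independent copies of $(Y,X)$, where $X$ is a random element of $L_2[0,1]$ with mean zero and covariance kernel $K$. For $\theta=(\alpha,\beta)$, write $\eta_\theta(X)=\alpha+\int_0^1X\beta$. Given $X$, the response has density
$$\exp\{y\eta_{\theta_0}(X)-b(\eta_{\theta_0}(X))+c(y)\},$$
so the dispersion is known and scaled to one.

Fix an integer $m\ge1$. Let $\Theta=\mathbb R\times W_2^m[0,1]$, and let $J(\theta,\tilde\theta)=\int_0^1\beta^{(m)}\tilde\beta^{(m)}$. The estimator $\hat\theta_\lambda=(\hat\alpha_\lambda,\hat\beta_\lambda)$ minimizes over $\Theta$
$$\ell_n(\theta)+\frac\lambda2J(\theta,\theta),\qquad \ell_n(\theta)=\frac1n\sum_{i=1}^n\{b(\eta_\theta(X_i))-Y_i\eta_\theta(X_i)\}.\tag{2.1}$$

With $w=b''(\eta_{\theta_0}(X))$, the Fisher information and its norm are
$$\Gamma(\theta,\tilde\theta)=E\{w\,\eta_\theta(X)\eta_{\tilde\theta}(X)\},\qquad |\theta|^2=\Gamma(\theta,\theta).$$
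We write $\mathrm{KL}(\lambda)$ for the Kullback-Leibler distance from the true to the fitted conditional distribution, averaged over a new predictor.

## 3. Estimation

Let $\mathcal H_1=\{\beta\in W_2^m:\int\beta^{(j)}=0,\ 0\le j<m\}$, with inner product $J$ and reproducing kernel $K_1$. By the representer theorem of Yuan and Cai (2010), $\hat\beta_\lambda$ lies in the span of the polynomials of degree less than $m$ and the functions $K_1X_1,\ldots,K_1X_n$.

Choose a basis of this span. Let $\boldsymbol\psi(t)$ be the vector of basis functions at $t$, preceded by a zero for the intercept. Let $\mathbf X$ be the corresponding design matrix and $\Omega$ the matrix of $J$. With $\hat\eta_i=\eta_{\hat\theta_\lambda}(X_i)$, put
$$W=\mathrm{diag}\{b''(\hat\eta_i)\},\qquad \mathbf V=\mathbf X'W\mathbf X+n\lambda\Omega,\qquad H=\mathbf X\mathbf V^{-1}\mathbf X'.$$
The two selection criteria are
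$$\mathrm{GACV}(\lambda)=\ell_n(\hat\theta_\lambda)+\frac{\mathrm{tr}\,H}{n-\mathrm{tr}(HW)}\cdot\frac1n\sum_{i=1}^nY_i\{Y_i-b'(\hat\eta_i)\},$$
$$\mathrm{AIC}(\lambda)=\ell_n(\hat\theta_\lambda)+\frac{\mathrm{tr}(HW)}n.$$

Throughout, CV denotes AIC or, provided that $X$ is a Gaussian process or the response family is Gaussian, GACV. In particular, GACV is covered for logistic and Poisson regression on Gaussian curves. Let $\hat\lambda$ be any minimizer of CV over
$$\Lambda_n=[n^{-1},n^{-1/3}],$$
and let $\hat\beta=\hat\beta_{\hat\lambda}$. The range $\Lambda_n$ involves no unknown quantity.

## 4. Confidence Intervals

The sandwich covariance and the Bayesian variance, both evaluated at $\hat\lambda$, are
$$\hat C(t,t')=\boldsymbol\psi(t)'\mathbf V^{-1}\mathbf X'W\mathbf X\mathbf V^{-1}\boldsymbol\psi(t'),\qquad \hat\sigma_B^2(t)=\boldsymbol\psi(t)'\mathbf V^{-1}\boldsymbol\psi(t).$$
Write $\hat\sigma^2(t)=\hat C(t,t)$. At nominal level $1-\gamma$, the sandwich interval is
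$$\hat\beta(t)\pm z_{\gamma/2}\,\hat\sigma(t).\tag{4.1}$$
The Bayesian interval of Du and Wang (2014) has $\hat\sigma_B$ in place of $\hat\sigma$.

For a compact interval $I\subset(0,1)$, let $\mathbb G(t)=\boldsymbol\psi(t)'\mathbf V^{-1}\mathbf X'W^{1/2}\mathbf N$, where $\mathbf N$ is an independent standard normal vector. Let $\hat c$ be the $1-\gamma$ quantile of $\sup_I|\mathbb G|/\hat\sigma$ given the data. The simultaneous band is
$$\hat\beta(t)\pm\hat c\,\hat\sigma(t),\qquad t\in I.\tag{4.2}$$
Neither construction requires a second fit or knowledge of the smoothness of $X$.

## 5. Asymptotic Distribution

Let $\|\cdot\|$ be the norm of $L_2[0,1]$. We make the following assumptions, in which $L$ is a constant.

**A1.** $\beta_0\in W_2^m[0,1]$, and $\beta_0$ is not a polynomial of degree less than $m$.

**A2.** $b''>0$ and $|b'''|\le Lb''$ on $\mathbb R$, and $Y$ has finite moments of all orders.

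**A3.** There are an integer $r\ge1$ and a positive function $a\in C^r[0,1]$ such that, with $D\varphi=(0,(-1)^r\varphi^{(2r)})$,
$$\Big|\Gamma(D\varphi,\theta)-\int_0^1a\varphi\beta\Big|\le L\|\varphi^{(r-1)}\|\,|\theta|\tag{5.1}$$
for all $\varphi\in C_c^\infty(0,1)$ and $\theta=(\alpha,\beta)\in\mathbb R\times L_2$.

**A4.** $E\|X\|^2<\infty$, and for every $f\in L_2$ the sub-Gaussian norm of $\int Xf$ is at most $L$ times its standard deviation.

Under A4, the Gaussian, Bernoulli and Poisson families satisfy A2. No lower bound on $b''$ is needed.

Assumption A3 is a weak form of the Sacks-Ylvisaker conditions, for which see Ritter, Wasilkowski, and Woźniakowski (1995). To see this, first take $w=1$. The conditions of order zero say that $K$ is twice continuously differentiable up to each side of the diagonal, that $\partial_1K$ drops by $a(t)>0$ across it, and that $\partial_1^2K(x,\cdot)$ is bounded in the reproducing kernel Hilbert space of $K$. Integration by parts gives
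$$-\int K(x,t)\varphi''(x)dx=a(t)\varphi(t)-\int\partial_1^2K(x,t)\varphi(x)dx.$$
The last term has norm $O(\|\varphi\|)$ in that space, so A3 holds with $r=1$ when $a\in C^1$. If $a$ is constant, applying this to $\varphi^{(r-1)}$ gives A3 with index $r$ for the $(r-1)$-fold integral of the process. Brownian motion, the Ornstein-Uhlenbeck process and their iterated integrals are examples.

For Gaussian $X$ the weight changes little. Let $\zeta_0$ be the standardized version of $\int X\beta_0$, and let $c_\theta=E(\zeta_0\eta_\theta)$. Since $\eta_\theta-\alpha-c_\theta\zeta_0$ is independent of $\zeta_0$,
$$\Gamma(\theta,\tilde\theta)-E(w)E(\eta_\theta\eta_{\tilde\theta})=\mathrm{cov}\{w,(\alpha+c_\theta\zeta_0)(\tilde\alpha+c_{\tilde\theta}\zeta_0)\}.\tag{5.2}$$
This is a bounded form of rank at most two. The unweighted version of (5.1) gives $c_{D\varphi}=O(\|\varphi^{(r-1)}\|)$, and therefore implies A3 with $a$ multiplied by $E(w)$.

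Put $s=m+r$. All limits below are for a fixed model. Our first result describes the selected smoothing parameter.

**Theorem 1.** *Under* A1–A4, *$\mathrm{KL}(\hat\lambda)/\inf_{\lambda\in\Lambda_n}\mathrm{KL}(\lambda)\to1$ in probability. Moreover, there are constants $c,C>0$ such that, with probability tending to one,*
$$c\,n^{-2s/(2s+1)}\le\hat\lambda\le C\,n^{-2s/(4s+1)}.\tag{5.3}$$

Define the bandwidth $\hat h(t)=\{\hat\lambda/a(t)\}^{1/(2s)}$. The next theorem is the main result.

**Theorem 2.** *Assume* A1–A4, *and let $\beta_0$ be $2m+r$ times differentiable at the point $t\in(0,1)$. Then, as $n\to\infty$,*
$$\frac{\hat\beta(t)-\beta_0(t)}{\hat\sigma(t)}\to N(0,1)$$
*in distribution. Moreover, in probability,*
$$n\,a(t)\hat h(t)^{2r+1}\hat\sigma^2(t)\to\frac{2m-1}{4s^2\sin\{\pi(2r+1)/(2s)\}},\qquad\frac{\hat\sigma_B^2(t)}{\hat\sigma^2(t)}\to\frac{2s}{2m-1}.$$

Thus (4.1) has limiting coverage $1-\gamma$, and the Bayesian interval has limiting coverage $2\Phi(z_{\gamma/2}\sqrt{2s/(2m-1)})-1$. For $m=2$ and $r=1$, a nominal 95% Bayesian interval is asymptotically 41% too long and covers with probability 0.994. By (5.3), the length of (4.1) is $O_p(n^{-m/(2s+1)})$.

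For the band, let
$$\kappa(x)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{ixz}}{1+z^{2s}}dz,\qquad\kappa_h(x)=h^{-1}\kappa(x/h),\qquad\bar\beta(t)=\int_0^1\kappa_{\hat h(t)}(x-t)\beta_0(x)dx.$$

**Theorem 3.** *Under* A1–A4, *there is a set $\mathcal E$ of integers, of natural density zero, with the following property. For every compact interval $I\subset(0,1)$, as $n\to\infty$ outside $\mathcal E$, the band* (4.2) *contains $\bar\beta$ on all of $I$ with probability tending to $1-\gamma$. If $\beta_0^{(2m+r)}$ exists and is Hölder continuous on a neighborhood of $I$, the same holds for $\beta_0$.*

The last result shows that no Hölder condition of order below $2m+r$ suffices in Theorem 2, even if the interval is inflated by a constant.

**Theorem 4.** *Let $t\in(0,1)$ and $2m+r-1/2<\nu<2m+r$. Let $\beta_0(x)=\chi(x)|x-t|^\nu$, where $\chi\in C_c^\infty(0,1)$ equals one near $t$. Under* A2–A4, *$|\hat\beta(t)-\beta_0(t)|/\hat\sigma(t)\to\infty$ in probability, and the same holds with $\hat\sigma_B(t)$ in place of $\hat\sigma(t)$.*

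## 6. Discussion

One cross-validated fit gives both asymptotically optimal prediction and valid inference at the interior points where the coefficient function is smooth enough. The guarantees are for fixed $\beta_0$. We do not claim uniformity over Sobolev balls, which Theorem 4 rules out for these intervals; see Low (1997) for the general obstruction to honest adaptation. Assumption A1 excludes $\beta_0=0$, so the band is not justified as a test of no association.

The bandwidth shrinks slowly and the error exponents in our proofs are small, so the theorems do not quantify accuracy at moderate sample sizes. We do not know whether the exceptional set in Theorem 3 can be removed. Inference at the endpoints, and GACV when neither the predictor nor the response is Gaussian, are not treated here.

## Appendices

The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $\lambda$. We write $A\prec A'$, or $A=O_\prec(A')$, if for each $\epsilon>0$ the bound $|A|\le n^\epsilon A'$ holds simultaneously for all $\lambda$ and $t$ under consideration, with probability tending to one.

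We often pass from bounds on all moments at fixed $(\lambda,t)$ to $\prec$. In each such case the variable is Hölder continuous in $(\lambda,t)$, with a constant whose mean is at most a power of $n$. The bound is at least a negative power of $n$, and it varies by a bounded factor between neighboring points of a grid of polynomial size. Markov's inequality and a union bound over the grid then give $\prec$, with exceptional probability $O(n^{-1})$.

Let $W_0^j$ be the closure of $C_c^\infty(0,1)$ in $W_2^j$. Set
$$q=2m+r,\qquad \delta=\frac14\Big(\frac1{4s+1}-\frac1{4s+2}\Big).$$

### A.1. Proof of Theorem 1

**Lemma A.1.** For $\varphi\in W_0^{2r}$, $\psi\in W_0^r$ and $\theta\in\mathbb R\times L_2$,
$$|D\varphi|=\Big\{\int a(\varphi^{(r)})^2\Big\}^{1/2}+O(\|\varphi^{(r-1)}\|),\qquad\Big|\int\psi\beta\Big|\lesssim\|\psi^{(r)}\|\,|\theta|.\tag{A.1}$$
The form $\Gamma+J$ defines an equivalent norm on $\Theta$. There is a basis $(e_k)$ of $\Theta$ with $\Gamma(e_j,e_k)=1_{j=k}$ and $J(e_j,e_k)=\rho_k1_{j=k}$, where $\rho_k=0$ for $k\le m+1$ and $\rho_k\asymp k^{2s}$ otherwise.

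Identify $\theta$ with its coordinates in this basis, so that $|\theta|$ is the $\ell_2$ norm. We write $\theta(t)$ for the value at $t$ of the function component of $\theta$. Let $Z=(\eta_{e_k}(X))_k$, so that $\eta_\theta=\theta\cdot Z$. With $\varepsilon=Y-b'(\eta_{\theta_0})$, put
$$S=\frac1n\sum_i\varepsilon_iZ_i,\qquad\xi=\sqrt nS,\qquad\langle\theta,\tilde\theta\rangle_\lambda=\Gamma(\theta,\tilde\theta)+\lambda J(\theta,\tilde\theta).$$
The sequence $\xi$ has mean zero and identity covariance. Let $\|\cdot\|_\lambda$ be the norm of $\langle\cdot,\cdot\rangle_\lambda$.

Let $G$ be diagonal with entries $G_k=(1+\lambda\rho_k)^{-1}$, and define
$$u=(1-G)\theta_0,\quad B=|u|^2,\quad d=\mathrm{tr}\,G,\quad v=\mathrm{tr}\,G^2,\quad R=B+v/n,\quad\omega=(dR)^{1/2}.$$
For $\lambda\le1$,
$$d\asymp v\asymp-\lambda v'(\lambda)\asymp\lambda^{-1/(2s)},\qquad B(\lambda)\lesssim\lambda,\qquad B(\lambda)-B(\lambda/2)\gtrsim\lambda^2.\tag{A.2}$$
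The last bound holds because every term of $B=\sum(1-G_k)^2\theta_{0k}^2$ is nondecreasing in $\lambda$, and $\rho_k\theta_{0k}\ne0$ for some $k$ by A1. As $s\ge2$, it follows that $\omega\lesssim n^{-1/8}$ and $nR\gtrsim n^{1/(4s+1)}$ on $\Lambda_n$.

Finally, let $\hat\Gamma$ be the Hessian of $\ell_n$ at $\hat\theta_\lambda$, and put
$$M=2G-G^2,\qquad f_\lambda=\sqrt n(1-G)u,\qquad F(\lambda,x)=nB+2d-x'Mx+2f_\lambda\cdot x.$$

**Lemma A.2.** For every $p\ge2$, deterministic $x\in\ell_2$, and deterministic nonnegative diagonal $N$,
$$\|x\cdot\xi\|_{L_p}\le C_p|x|,\qquad\|\xi'N\xi-\mathrm{tr}N\|_{L_p}\le C_p(\|N\|_{HS}+n^{-1/2}\mathrm{tr}N).\tag{A.3}$$
With probability tending to one, (2.1) has a unique minimizer for all $\lambda\in\Lambda_n$. Uniformly on $\Lambda_n$,

(a) $\|\hat\theta_\lambda-\theta_0-GS+u\|_\lambda\prec\omega R^{1/2}$;

(b) $\sup_\theta|\hat\Gamma(\theta,\theta)-|\theta|^2|/\|\theta\|_\lambda^2\prec\omega$;

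(c) $2n\{\mathrm{CV}(\lambda)-\ell_n(\theta_0)\}=F(\lambda,\xi)+O_\prec(1+n\omega R)$;

(d) $F(\lambda,\xi)=nR+O_\prec((nR)^{1/2})$ and $2\,\mathrm{KL}(\lambda)=R\{1+o_p(1)\}$.

By (c) and (d), both $2\{\mathrm{CV}-\ell_n(\theta_0)\}$ and $2\,\mathrm{KL}$ equal $R\{1+o_p(1)\}$ uniformly. This proves the first assertion of the theorem.

Comparison with $\lambda=n^{-2s/(2s+1)}$ gives $nR(\hat\lambda)\lesssim n^{1/(2s+1)}$ with probability tending to one. Since $v\le nR$, the lower bound in (5.3) follows.

Wherever $nR\lesssim n^{1/(2s+1)}$, we have $n\omega R\lesssim n^{(3/2-s)/(2s+1)}\le1$. There
$$2n\{\mathrm{CV}(\lambda)-\ell_n(\theta_0)\}=F(\lambda,\xi)+O_\prec(1)=nR+O_\prec(n^{1/(4s+2)}).\tag{A.4}$$
This applies at $\hat\lambda$ and at $\hat\lambda/2$. From $\mathrm{CV}(\hat\lambda)\le\mathrm{CV}(\hat\lambda/2)$ and (A.2),
$$n\hat\lambda^2\lesssim\hat\lambda^{-1/(2s)}+n^{1/(4s+1)}$$
with probability tending to one. This is the upper bound in (5.3). $\square$

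We have shown that, for a large constant $C_0$, $\hat\lambda$ lies with probability tending to one in the deterministic compact set
$$\Lambda^*=\{\lambda\in\Lambda_n:\ nR(\lambda)\le C_0n^{1/(2s+1)},\ \lambda\le C_0n^{-2s/(4s+1)}\}.$$

### A.2. Proof of Theorem 2

Fix a compact interval $I\subset(0,1)$ containing the point of interest. For $t\in I$, define $g=g_{t,\lambda}\in\Theta$ by $\langle g,\theta\rangle_\lambda=\theta(t)$ for all $\theta$. Its coordinates are $G_ke_k(t)$. Put
$$\bar g=g/|g|,\qquad\sigma_\lambda=|g|/\sqrt n,\qquad h=\{\lambda/a(t)\}^{1/(2s)},$$
and let $\bar\beta_\lambda(t)=\int_0^1\kappa_h(x-t)\beta_0(x)dx$. Since $\lambda\partial_\lambda g=-(1-G)g$, we have $|\lambda\partial_\lambda\bar g|\le2$.

**Lemma A.3.** Let $c_j=(2\pi)^{-1}\int_{\mathbb R} z^{2r}(1+z^{2s})^{-j}dz$. Uniformly in $t\in I$ as $\lambda\to0$,
$$\|g\|_\lambda^2=\frac{c_1+O(h)}{a(t)h^{2r+1}},\qquad|g|^2=\frac{c_2+O(h)}{a(t)h^{2r+1}},\qquad u(t)=\beta_0(t)-\bar\beta_\lambda(t)+O(h|g||u|).$$

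With $\varrho=(2r+1)/(2s)<1$, the beta integral gives $c_1=1/(2s\sin\pi\varrho)$ and $c_2=(1-\varrho)c_1$.

*Expansion.* Pair Lemma A.2(a) with $g$ and use Lemma A.3. On $\Lambda^*$, the two resulting errors, divided by $\sigma_\lambda$, are of orders
$$\omega(nR)^{1/2}\lesssim n^{-(s-1)/(2s+1)},\qquad h(nB)^{1/2}\lesssim n^{-1/(4s+1)+1/(4s+2)}=n^{-4\delta}.$$
Therefore, uniformly on $\Lambda^*\times I$,
$$\{\hat\beta_\lambda(t)-\bar\beta_\lambda(t)\}/\sigma_\lambda=\bar g_{t,\lambda}\cdot\xi+O_\prec(n^{-4\delta}).\tag{A.5}$$

The kernel $\kappa$ decays exponentially, integrates to one, and has zero moments of orders $1,\ldots,2s-1$. Also $q\le2s-1$, because $r\ge1$. If $\beta_0$ has $q$ derivatives at $t$, Taylor's formula and dominated convergence give $\bar\beta_\lambda(t)-\beta_0(t)=o(h^q)$. On $\Lambda^*$,
$$h^q/\sigma_\lambda\asymp(nh^{4s+1})^{1/2}\lesssim1.\tag{A.6}$$
Thus this bias is $o(\sigma_\lambda)$.

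*Standard errors.* Define $\hat g_t$ as $g_t$, with $\hat\Gamma$ in place of $\Gamma$. Lemma A.2(b) gives $\|\hat g_t-g_t\|_\lambda\prec\omega\|g_t\|_\lambda$.

The space $\Theta$ is the $J$-orthogonal direct sum of the representer space, intercept included, and $\{(0,\beta):\beta\in\mathcal H_1,\ \int X_i\beta=0\text{ for all }i\}$. The form $\hat\Gamma$ vanishes when either argument is in the second space. Hence
$$n\hat C(t,t')=\hat\Gamma(\hat g_t,\hat g_{t'})=g_t\cdot g_{t'}+O_\prec(\omega|g_t||g_{t'}|).\tag{A.7}$$
Likewise, at any $\lambda$, $n\hat\sigma_B^2(t)=\hat g_t(t)-c_t/\lambda$, where $c_t\ge0$ does not depend on $\lambda$. Here $\hat g_t(t)=\|g\|_\lambda^2\{1+o_p(1)\}\asymp\lambda^{-\varrho}$.

Nonnegativity of $\hat\sigma_B^2$ at $\lambda=1/n$ gives $c_t\lesssim n^{\varrho-1}$. At $\hat\lambda$, the term $c_t/\hat\lambda$ therefore has relative size $O_p((n\hat\lambda)^{\varrho-1})=o_p(1)$. With Lemma A.3, this proves both variance limits.

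*The effect of selection.* Now fix $t$ as in the theorem and drop it from the notation. It remains to show that $\bar g_{\hat\lambda}\cdot\xi\to N(0,1)$. We use two lemmas. Call a point an $e$-minimizer of a function if its value is within $e$ of the minimum.

**Lemma A.4.** If $\beta_0$ has $q$ derivatives at $t$, then $\sup_{\lambda,\mu\in\Lambda^*}|\bar g_\mu\cdot f_\lambda|=O(n^\epsilon)$ for every $\epsilon>0$.

**Lemma A.5.** Let $F_0$ be continuous on a compact set $\Lambda\subset[1/n,1]$. Suppose $-\lambda\tau'(\lambda)\ge Q>0$ on the convex hull of $\Lambda$. For real $y$, let $\lambda(y)$ be the smallest minimizer of $F_0-y\tau$ on $\Lambda$. Then $\lambda(y)$ is nonincreasing. For any $\iota>0$, every $e$-minimizer $\lambda'$ of $F_0-y\tau$ satisfies
$$\Big|\log\frac{\lambda'}{\lambda(y)}\Big|\le\log\frac{\lambda(y-\iota)}{\lambda(y+\iota)}+\frac e{\iota Q}.$$
The integral over $y$ of the first term on the right is at most $2\iota\log n$.

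**Step 1: Gaussian coupling.** Bonis (2020, Theorem 1) proves the following for i.i.d. centered vectors $U_i\in\mathbb R^p$ with identity covariance. The quadratic Wasserstein distance between $n^{-1/2}\sum U_i$ and the standard normal law is at most
$$Cp^{1/4}\|E(|U_1|^2U_1U_1')\|_{HS}^{1/2}\,n^{-1/2}.$$
Apply this to the first $p=\lceil n^{1/(2s)}\rceil$ coordinates of $\varepsilon Z$. By (B.1) below, the matrix has operator norm $O(p)$, so the distance is $O(p/\sqrt n)=O(n^{-1/4})$. On an enlarged space there is thus an i.i.d. standard normal sequence $\zeta^*$ whose first $p$ coordinates are within $O_p(n^{-1/4})$ of those of $\xi$ in norm.

On $\Lambda^*$ we have $|M\xi|+|M\zeta^*|+|f_\lambda|\prec n^{1/(4s+2)}\le n^{1/10}$. Replacing these $p$ coordinates therefore changes $F$ by $o_p(1)$. For the remaining coordinates,
$$\sum_{k>p}M_k^2\lesssim d^{4s}p^{1-4s}\lesssim1,\qquad\sum_{k>p}f_{\lambda k}^2\lesssim np^{-2s}\le1,\qquad\sum_{k>p}\bar g_k^2\lesssim\frac1{\lambda\rho_p}\lesssim n^{-1/(2s+1)}.$$
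The bounds (A.3) also hold for $\zeta^*$. Hence, uniformly on $\Lambda^*$,
$$F(\lambda,\xi)=F(\lambda,\zeta^*)+O_\prec(1),\qquad\bar g_\lambda\cdot\xi=\bar g_\lambda\cdot\zeta^*+o_p(1).$$

**Step 2: breaking ties.** Let $p_1=\lceil n^{1/(2s+1)}\rceil$ and $y_0=n^{-1/(4s+2)-\delta}$. Take $y$ uniform on $[0,y_0]$ and an independent standard normal sequence $\zeta$. Multiply the first $p_1$ coordinates of $\zeta$ by $(1+y)^{1/2}$.

The law of the resulting sequence has Kullback-Leibler distance at most $p_1y_0^2/4\to0$ from that of $\zeta^*$. Enlarging the space again, we may assume that the two sequences coincide with probability tending to one, while $y$ and $\zeta$ remain independent.

Put $\tau(\lambda)=\sum_{k\le p_1}M_k$. Since $y_0(\sqrt d+|f_\lambda|)\lesssim1$ on $\Lambda^*$,
$$F(\lambda,\xi)=F(\lambda,\zeta)-y\tau(\lambda)+O_\prec(1),\qquad\bar g_\lambda\cdot\xi=\bar g_\lambda\cdot\zeta+o_p(1).\tag{A.8}$$
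On the convex hull of $\Lambda^*$ we have $d\lesssim p_1$, and so
$$-\lambda\tau'(\lambda)=2\sum_{k\le p_1}G_k(1-G_k)^2\gtrsim d\gtrsim n^{1/(4s+1)}.$$

Let $\lambda^\circ$ be the smallest minimizer of $F(\cdot,\zeta)-y\tau$ on $\Lambda^*$. Let $\Xi$ be the largest value of $|\log(\lambda'/\lambda^\circ)|$ over its $n^\delta$-minimizers $\lambda'$. Apply Lemma A.5 given $\zeta$, with $\iota=y_0n^{-\delta}$, so that $\iota Q\asymp n^{2\delta}$. Averaging over $y$ gives
$$E\,\Xi\lesssim n^{-\delta}\log n.\tag{A.9}$$
By (A.4) and (A.8), $\hat\lambda$ is one of these $n^\delta$-minimizers with probability tending to one. Since $\lambda\partial_\lambda\bar g_\lambda\cdot\zeta\prec1$, we conclude that
$$\bar g_{\hat\lambda}\cdot\xi=\bar g_{\lambda^\circ}\cdot\zeta+o_p(1).$$

**Step 3: removing one direction.** For fixed $\mu\in\Lambda^*$, put $N_\mu=\bar g_\mu\cdot\zeta$ and $\zeta^\mu=\zeta-N_\mu\bar g_\mu$. Let $\lambda^\mu$ be the smallest minimizer of $F(\cdot,\zeta^\mu)-y\tau$ on $\Lambda^*$. Then $N_\mu$ is standard normal and independent of $\lambda^\mu$. By Lemma A.4,
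$$F(\lambda,\zeta)-F(\lambda,\zeta^\mu)=-2N_\mu\bar g_\mu'M\zeta^\mu-N_\mu^2\,\bar g_\mu'M\bar g_\mu+2N_\mu\,\bar g_\mu\cdot f_\lambda\prec1,$$
with exceptional probability $O(n^{-1})$ uniformly in $\mu$. Off that event, $\lambda^\mu$ is an $n^\delta$-minimizer of $F(\cdot,\zeta)-y\tau$. So (A.9) gives
$$\sup_{\mu\in\Lambda^*} E|\log(\lambda^\mu/\lambda^\circ)|\lesssim n^{-\delta}\log n.\tag{A.10}$$

**Step 4: conclusion.** Let $\pi_j$ be the piecewise linear partition of unity in $\log\lambda$ with mesh $n^{-\delta/4}$. Keep the $O(n^{\delta/4}\log n)$ functions whose supports meet $\Lambda^*$, and choose $\mu_j\in\Lambda^*$ in each such support. For bounded Lipschitz $\Psi$,
$$E\Psi(\bar g_{\lambda^\circ}\cdot\zeta)=\sum_jE\{\pi_j(\lambda^\circ)\Psi(N_{\mu_j})\}+o(1)=\sum_jE\{\pi_j(\lambda^{\mu_j})\Psi(N_{\mu_j})\}+o(1).$$
The first equality uses $\lambda\partial_\lambda\bar g_\lambda\cdot\zeta\prec1$. In the second, the error is $O(n^{-\delta/2}\log^2n)$ by (A.10).

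By independence, the last sum equals $\int\Psi\,d\Phi\cdot\sum_jE\pi_j(\lambda^{\mu_j})$. Taking $\Psi=1$ shows that the second factor tends to one. Hence $\bar g_{\hat\lambda}\cdot\xi\to N(0,1)$, and (A.5)–(A.7) complete the proof. $\square$

### A.3. Proof of Theorem 3

Let $N$ be a power of two and $N\le n<2N$. Apply Lemma A.5 on $\Lambda=[1/N,C_0N^{-2s/(4s+1)}]$ with $F_0=B$, $\tau=v$ and $y=-1/n$. Then $F_0-y\tau=R$ and $Q\asymp N^{1/(4s+1)}$.

By (A.4), with probability tending to one, $\hat\lambda$ is an $e$-minimizer with $e=N^{-1+1/(4s+2)+\delta}$. Take $\iota=N^{-1-\delta}$, so that $e/(\iota Q)\lesssim N^{-2\delta}$.

As $n$ ranges over $[N,2N)$, the intervals $[y-\iota,y+\iota]$ split into $O(N^{1-\delta})$ families of disjoint intervals. By monotonicity,
$$\sum_n\log\frac{\lambda(y-\iota)}{\lambda(y+\iota)}\lesssim N^{1-\delta}\log N.$$
Let $\mathcal E$ consist of those $n$ for which the summand exceeds $N^{-\delta/2}$. It has $O(N^{1-\delta/2}\log N)$ elements in $[N,2N)$, and hence density zero. Outside $\mathcal E$, the deterministic value $\lambda_n=\lambda(-1/n)$ satisfies $\log(\hat\lambda/\lambda_n)=O_p(n^{-\delta/2})$.

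Write $\bar g_t$ for $\bar g_{t,\lambda_n}$. By (A.5), (A.7) and the bound on $\lambda\partial_\lambda\bar g$, there is $c>0$ such that, uniformly on $I$,
$$\frac{\hat\beta(t)-\bar\beta(t)}{\hat\sigma(t)}=\bar g_t\cdot\xi+O_p(n^{-c}),\qquad\frac{\hat C(t,t')}{\hat\sigma(t)\hat\sigma(t')}=\bar g_t\cdot\bar g_{t'}+O_p(n^{-c}).\tag{A.11}$$
Under the Hölder condition, $\bar\beta-\beta_0=O(\hat h^{q+c'})$ uniformly on $I$, for some $c'>0$. By (A.6), we may then replace $\bar\beta$ by $\beta_0$ in (A.11), after decreasing $c$.

Sobolev embedding gives $\|g_t-g_{t'}\|_\lambda\lesssim\lambda^{-1/2}|t-t'|^{1/2}$, and by Lemma A.2(b) the same holds for $\hat g$. Also $\mathbb G(t)=n^{-1}\sum_iW_{ii}^{1/2}\mathbf N_i\,\hat g_t\cdot Z_i$. Restricting to a grid of $p=n^C$ points, with $C$ large, therefore changes $\sup_I|\bar g_t\cdot\xi|$ and $\sup_I|\mathbb G|/\hat\sigma$ by $O_p(n^{-1})$.

Let $T$ be the maximum of $|\bar g_t\cdot\zeta|$ over the grid, for a standard normal sequence $\zeta$. We use three results of Chernozhukov, Chetverikov, and Kato.

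- For normalized sums of i.i.d. centered vectors of polynomial dimension, whose coordinates have unit variances and uniformly bounded moments of each order, the normal approximation holds uniformly over rectangles (2017, Proposition 2.1). By (B.1), this applies to $(\bar g_t\cdot\xi)$ on the grid.
- Changing each correlation of a standardized Gaussian $p$-vector by at most $\Delta\le1$ changes the distribution function of its largest absolute coordinate by $O(\Delta^{1/3}\log^{2/3}(2p/\Delta))$ (2015, Theorem 2).
- That maximum falls in any given interval of length $\epsilon$ with probability $O(\epsilon\sqrt{\log 2p})$ (2015, Theorem 3).

Together with (A.11), these show that the law of the studentized supremum is within $o(1)$ of that of $T$ in Kolmogorov distance. They also show that the conditional law of $\sup_I|\mathbb G|/\hat\sigma$ is within $o_p(1)$ of it.

For each small $\epsilon>0$, $\hat c$ therefore lies between the $1-\gamma-\epsilon$ and $1-\gamma+\epsilon$ quantiles of $T$ with probability tending to one. Since $T$ has a continuous law, the coverage tends to $1-\gamma$. $\square$

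### A.4. Proof of Theorem 4

Assumption A1 holds, and $\beta_0\in W_0^q$ because $\nu>q-1/2$. By (A.1), $|J(\theta_0,\theta)|=|\int\beta_0^{(2m)}\beta|\lesssim|\theta|$. Hence
$$|u|^2\le\|u\|_\lambda^2=\lambda J(\theta_0,u)\lesssim\lambda|u|,$$
so $B\lesssim\lambda^2$. The proof of Theorem 1 now gives $v(\hat\lambda)\le nR(\hat\lambda)\lesssim n^{1/(4s+1)}$. Together with (5.3), this shows that $\hat h\asymp n^{-1/(4s+1)}$ with probability tending to one.

The variance limits in Section A.2 did not use differentiability at $t$, so $\hat\sigma(t)\asymp\hat\sigma_B(t)\asymp\hat h^q$. By (A.5),
$$\hat\beta(t)-\beta_0(t)=\hat h^\nu\int_{\mathbb R}\kappa(x)|x|^\nu dx+O_\prec(\hat h^q).$$
As $\nu<q$, it suffices to show that the integral is not zero.

Let $P_\nu$ be the Taylor polynomial of the cosine of degree $\lfloor\nu\rfloor$. Since $\nu$ is not an integer, $\int_0^\infty\{\cos(xz)-P_\nu(xz)\}z^{-\nu-1}dz$ converges absolutely, and by scaling it equals $c_\nu|x|^\nu$. Integrating against $\kappa$ and using its vanishing moments gives
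$$c_\nu\int\kappa(x)|x|^\nu dx=\int_0^\infty\Big(\frac1{1+z^{2s}}-1\Big)z^{-\nu-1}dz<0.\qquad\square$$

### B. Proofs of Lemmas

By A2, $|\log b''(x)-\log b''(x')|\le L|x-x'|$. With A4, this shows that $w$ and $1/w$ have moments of all orders, as does $\varepsilon$. Assumption A4 also gives $\|\eta_\theta\|_{L_p}\le C_p\|\eta_\theta\|_{L_2}$. Using Hölder's inequality and $E\eta_\theta^2\le|\theta|\{E(\eta_\theta^2/w)\}^{1/2}$, we obtain
$$|\theta|^2\asymp E\eta_\theta^2\lesssim\alpha^2+\|\beta\|^2,\qquad\|\eta_\theta\|_{L_p}+\|\varepsilon\eta_\theta\|_{L_p}\le C_p|\theta|.\tag{B.1}$$
In particular, (5.1) extends to $\varphi\in W_0^{2r}$.

**Proof of Lemma A.1.** Put $x=|D\varphi|$, $y^2=\int a(\varphi^{(r)})^2$ and $e=\|\varphi^{(r-1)}\|$. Take $\theta=D\varphi$ in (5.1) and integrate by parts. Poincaré's inequality gives
$$x^2=\int(a\varphi)^{(r)}\varphi^{(r)}+O(ex)=y^2+O(e(x+y)).$$
This proves the first part of (A.1). Then (5.1) gives $|\int a\varphi\beta|\lesssim\|\varphi^{(r)}\||\theta|$. This bound extends to $\varphi\in W_0^r$, and $\varphi=\psi/a$ gives the second part.

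It follows that $|\cdot|$ is a norm. The null space of $J$ has dimension $m+1$, so $\Gamma+J$ gives an equivalent norm on $\Theta$. By (B.1), $\Gamma$ is compact relative to it, and the spectral theorem supplies the basis.

For the lower bound on $\rho_k$, suppose that $\alpha=0$ and that $\beta$ is orthogonal to the polynomials of degree less than $2r$. Then $\theta=D\varphi$ with $\varphi\in W_0^{2r}$. Suppose also that $\varphi^{(r)}$ is orthogonal to the polynomials of degree less than $s$ on each of $j$ equal subintervals. Then
$$|\theta|^2\lesssim\|\varphi^{(r)}\|^2\lesssim j^{-2s}\|\varphi^{(r+s)}\|^2=j^{-2s}J(\theta,\theta).$$
There are $1+2r+sj$ linear constraints, so the min-max principle gives $\rho_k\gtrsim k^{2s}$.

For the upper bound, let $\varphi$ range over the span of $j$ disjoint translates of a smooth bump of width $1/j$. For large $j$, (A.1) gives $|D\varphi|\gtrsim j^r\|\varphi\|$, while $J(D\varphi,D\varphi)\lesssim j^{2r+2s}\|\varphi\|^2$. Hence $\rho_j\lesssim j^{2s}$. $\square$

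**Proof of Lemma A.2.** We use Burkholder's inequality $\|\sum U_i\|_{L_p}^2\le C_p\sum\|U_i\|_{L_p}^2$ for martingale differences with values in a Hilbert space. With (B.1), it gives the first bound in (A.3).

By (B.1) and Minkowski's inequality, $\|Z_1'NZ_2\|_{L_p}\lesssim\|N\|_{HS}$ and $\|Z'NZ\|_{L_p}\lesssim\mathrm{tr}N$ for every $p$. Apply Burkholder's inequality twice to the off-diagonal terms of $\xi'N\xi$, and once to the centered diagonal terms. This gives the second bound in (A.3).

Let $|x|_*=|G^{1/2}x|$, the norm dual to $\|\cdot\|_\lambda$. Let $\Gamma_n=n^{-1}\sum w_iZ_iZ_i'$ and $A=\Gamma_n-1$. The same moment inequalities give
$$\max_i(w_i+|Y_i|)\prec1,\quad\max_i|Z_i|_*\prec\sqrt d,\quad\max_i|u\cdot Z_i|\prec\sqrt R,\quad|S|_*\prec\sqrt{d/n},$$
$$\|G^{1/2}AG^{1/2}\|_{HS}\prec d/\sqrt n,\qquad|Au|_*\prec\sqrt{dR/n},\qquad u'Au\prec R/\sqrt n.$$
Note that $d/n\lesssim R$ and $d/\sqrt n\lesssim\omega$. For $\Delta=GS-u$ we deduce
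$$|\Delta|\prec\sqrt R,\qquad\max_i|\Delta\cdot Z_i|\prec\omega,\qquad|A\Delta|_*\prec\omega\sqrt R,\qquad\Delta'A\Delta\prec\omega R.\tag{B.2}$$

Consider the ball $\|\theta-\theta_0-\Delta\|_\lambda\le\sqrt R$. On it, $\max_i|(\theta-\theta_0)\cdot Z_i|\prec\omega$, and so $b''(\theta\cdot Z_i)=w_i\{1+O_\prec(\omega)\}$. The Hessian of $\ell_n$ thus satisfies the bound in (b) throughout the ball. In particular, (2.1) is $\frac12$-strongly convex there for $\|\cdot\|_\lambda$, with probability tending to one.

The gradient of (2.1) at $\theta_0+\Delta$ equals $A\Delta$ plus a Taylor remainder. The dual norm of the remainder is
$$O\big(\max_i|Z_i|_*\,\Delta'\Gamma_n\Delta\big)\prec\sqrt d\,R=\omega\sqrt R.$$
By convexity, the global minimizer exists, is unique, and lies within $O_\prec(\omega\sqrt R)$ of $\theta_0+\Delta$. This proves (a) and (b).

A second-order expansion, with (a) and (B.2), gives
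$$2n\{\ell_n(\hat\theta_\lambda)-\ell_n(\theta_0)\}=-2nS\cdot\Delta+n|\Delta|^2+O_\prec(n\omega R)=F(\lambda,\xi)-2d+O_\prec(n\omega R).$$
For (c), it remains to show that $n$ times the second term of CV equals $d+O_\prec(1+\omega d)$.

We have $nH_{ii}=Z_i'(\hat\Gamma+\lambda J)^{-1}Z_i$, which equals $Z_i'GZ_i\{1+O_\prec(\omega)\}$ by (b). Averaging over $i$,
$$\mathrm{tr}(HW)=d\{1+O_\prec(\omega)\},\qquad\mathrm{tr}\,H=E(Z'GZ)\{1+O_\prec(\omega)\}.$$
This settles AIC. For GACV,
$$\frac1n\sum_iY_i\{Y_i-b'(\hat\eta_i)\}=E(Y\varepsilon)+O_\prec(\omega)=E(w)+O_\prec(\omega).$$
The operator $E(w)E(ZZ')-1$ is zero for a Gaussian response. For a Gaussian predictor it is bounded and of rank at most two, by (5.2). In both cases $E(w)E(Z'GZ)=d+O(1)$, which proves (c).

Finally, (A.3) shows that $F(\lambda,\xi)$ and $n|\Delta|^2$ both equal $nR+O_\prec((nR)^{1/2})$. By A2 and A4, $2\,\mathrm{KL}(\lambda)=|\hat\theta_\lambda-\theta_0|^2+O(|\hat\theta_\lambda-\theta_0|^3)$ when this norm is at most one. With (a), this proves (d). $\square$

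**Proof of Lemma A.3.** The kernel $\kappa$ belongs to $W_2^{2s-1}(\mathbb R)$ and is a finite sum of decaying exponentials on each half-line. The distribution $\kappa+(-1)^s\kappa^{(2s)}$ is the unit point mass at zero.

Take $\chi\in C_c^\infty(0,1)$ equal to one near $I$, and put
$$\varphi(x)=\chi(x)\kappa_h(x-t)/a(t),\qquad\tilde g=D\varphi.$$
Then $\tilde g\in\Theta$, because $2r+m\le2s-1$. Since $\lambda=a(t)h^{2s}$, integration by parts gives
$$\lambda J(\tilde g,\theta)=\beta(t)-a(t)\int\varphi\beta+\int\psi_h\beta.\tag{B.3}$$
Here $\psi_h\in C_c^\infty(0,1)$ collects the terms containing derivatives of $\chi$. Each of its derivatives is $O(e^{-c/h})$.

Both $\|\varphi^{(r-1)}\|$ and $\|\{(a-a(t))\varphi\}^{(r)}\|$ are $O(h^{1/2-r})$. Combining (5.1), (B.3) and (A.1) therefore gives
$$\langle\tilde g,\theta\rangle_\lambda=\theta(t)+O(h^{1/2-r}|\theta|),\qquad\theta\in\Theta.\tag{B.4}$$
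In particular, $\|g-\tilde g\|_\lambda\lesssim h^{1/2-r}$. By (A.1) and Plancherel's identity,
$$|\tilde g|^2=\frac{c_2+O(h)}{a(t)h^{2r+1}},\qquad\lambda J(\tilde g,\tilde g)=\frac{c_1-c_2+O(h)}{a(t)h^{2r+1}}.$$
The first two assertions follow.

For the third, note that $\langle\tilde g,u\rangle_\lambda=\lambda J(\tilde g,\theta_0)$. Use (B.4) with $\theta=u$ on the left, and (B.3) with $\theta=\theta_0$ on the right. This gives
$$u(t)=\beta_0(t)-\bar\beta_\lambda(t)+O(h^{1/2-r}|u|)+O(e^{-c/h}).$$
The last term is absorbed because $|u|\gtrsim\lambda$, and $h^{1/2-r}\asymp h|g|$. $\square$

**Proof of Lemma A.4.** Let $U(\lambda)=u(t)=\sum_ke_k(t)\theta_{0k}(1-G_k)$. By Lemma A.3 and the estimates leading to (A.5) and (A.6), $|U|\lesssim\sigma_\lambda$ on $[\lambda/2,2\lambda]$ for each $\lambda\in\Lambda^*$.

For $j\ge1$, $(\lambda\partial_\lambda)^j(1-G_k)$ is $G_k(1-G_k)$ times a fixed polynomial in $G_k$. Hence
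$$|(\lambda\partial_\lambda)^jU|\le C_j|g||u|\lesssim\sqrt n\,\sigma_\lambda.$$
On an interval of fixed length, the Landau-Kolmogorov inequality states that
$$\|f^{(i)}\|_\infty\le C_j\big(\|f\|_\infty+\|f\|_\infty^{1-i/j}\|f^{(j)}\|_\infty^{i/j}\big),\qquad i<j.$$
Apply it in the variable $\log\lambda$, with $j$ large. It gives $\lambda|U'|+\lambda^2|U''|\lesssim n^\epsilon\sigma_\lambda$ on $[\lambda/2,2\lambda]$.

The quantity of interest is a second divided difference of $U$:
$$\sigma_\mu\,\bar g_\mu\cdot f_\lambda=\sum_k\frac{e_k(t)\theta_{0k}\lambda^2\rho_k^2}{(1+\mu\rho_k)(1+\lambda\rho_k)^2}=-\lambda^2\,\frac{U(\mu)-U(\lambda)-(\mu-\lambda)U'(\lambda)}{(\mu-\lambda)^2},$$
with the limiting value when $\mu=\lambda$. If $\mu\in[\lambda/2,2\lambda]$, the bound on $U''$ shows that this is $O(n^\epsilon\sigma_\mu)$. Otherwise it is at most a constant times
$$n^\epsilon\{\sigma_\mu+\min(1,\lambda/\mu)\sigma_\lambda\}$$
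in absolute value. This is again $O(n^\epsilon\sigma_\mu)$, because $\sigma_\lambda\asymp n^{-1/2}\lambda^{-\varrho/2}$ with $0<\varrho<1$. $\square$

**Proof of Lemma A.5.** Adding the optimality inequalities at two values of $y$ shows that $\tau(\lambda(y))$ is nondecreasing. Hence $\lambda(y)$ is nonincreasing.

Put $\lambda_+=\lambda(y+\iota)$. Its optimality gives
$$\iota\{\tau(\lambda')-\tau(\lambda_+)\}\le(F_0-y\tau)(\lambda')-(F_0-y\tau)(\lambda_+)\le e.$$
Thus $\log\lambda'\ge\log\lambda_+-e/(\iota Q)$. In the same way, $\log\lambda'\le\log\lambda(y-\iota)+e/(\iota Q)$. This proves the displayed bound. The integral bound holds because $\log\lambda(\cdot)$ is monotone with total variation at most $\log n$. $\square$

## References

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* **178**, 827-860.

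Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* **107**, 1201-1216.

Cardot, H., Mas, A. and Sarda, P. (2007). CLT in functional linear regression models. *Probab. Theory Related Fields* **138**, 325-361.

Cardot, H. and Sarda, P. (2005). Estimation in generalized linear models for functional data via penalized likelihood. *J. Multivariate Anal.* **92**, 24-41.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* **47**, 2140-2171.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* **162**, 47-70.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45**, 2309-2352.

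Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. *Ann. Statist.* **37**, 35-72.

Dette, H. and Tang, J. (2024). Statistical inference for function-on-function linear regression. *Bernoulli* **30**, 304-331.

Du, P. and Wang, X. (2014). Penalized likelihood functional regression. *Statist. Sinica* **24**, 1017-1041.

Imaizumi, M. and Kato, K. (2019). A simple method to construct confidence bands in functional linear regression. *Statist. Sinica* **29**, 2055-2081.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* **14**, 1101-1112.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25**, 2547-2554.

Müller, H.-G. and Stadtmüller, U. (2005). Generalized functional linear models. *Ann. Statist.* **33**, 774-805.

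Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* **83**, 1134-1143.

Rice, J. A. (1986). Choice of smoothing parameter in deconvolution problems. *Contemp. Math.* **59**, 137-151.

Ritter, K., Wasilkowski, G. W. and Woźniakowski, H. (1995). Multivariate integration and approximation for random fields satisfying Sacks-Ylvisaker conditions. *Ann. Appl. Probab.* **5**, 518-540.

Shang, Z. and Cheng, G. (2015). Nonparametric inference in generalized functional linear models. *Ann. Statist.* **43**, 1742-1773.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* **12**, 898-916.

Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Statist.* **9**, 2475-2527.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* **43**, 1391-1428.

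Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Roy. Statist. Soc. Ser. B* **45**, 133-150.

Wahba, G. and Wang, Y. (1990). When is the optimal regularization parameter insensitive to the choice of the loss function? *Comm. Statist. Theory Methods* **19**, 1685-1700.

Xiang, D. and Wahba, G. (1996). A generalized approximate cross validation for smoothing splines with non-Gaussian data. *Statist. Sinica* **6**, 675-692.

Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. *Ann. Statist.* **38**, 3412-3444.
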